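\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rev}{\mathcal{R}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Revenue Adequacy on Every Topology: An Exact Component-Level Criterion and Sharp Deficit Bounds for Gas Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locational marginal pricing is revenue adequate when the operator collects at least as much as it pays out. The existing general proof for nonlinear networks rescales the flows. It does not reach flow-dependent friction, transient gas flow with pressure floors, or AC power flow with binding voltage floors. We prove that a catalogue of resizable components is revenue adequate at every KKT point of every network, up to a given allowance per unit of throughput, if and only if each finite set of its operating modes has a price-dependent certificate. For gas networks with a common pressure band, such certificates bound the deficit by a universal constant times price spread times throughput. In steady state, with friction exponents in $[r_1,r_2]$, the constant is $(\sqrt{r_2}-\sqrt{r_1})^2/(4\sqrt{r_1r_2})$. It is attained for infinitely many ratios $r_2/r_1$ and is below $0.17\%$ for exponents in $[1.7,2]$. Only power laws with a common exponent exclude deficits on all networks. For discretized time-periodic flow of an ideal gas with quadratic friction, the constant is $1/8$, which is optimal when scheduled valves are allowed. For meshed AC networks with a common voltage band and bounded angles, we prove adequacy with binding voltage floors when line losses have nonnegative value and prices obey an explicit dispersion bound.
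\end{abstract}

\section{Introduction}\label{sec:intro}

The operator of an energy market buys at some locations and sells at others. A pricing rule is revenue adequate if these transactions never leave the operator with a deficit. Rules are adopted before bids are known and stay in force while the network changes, so a useful guarantee should hold for all bids and all topologies.

For electricity, the classical guarantees rest on convexity \cite{hogan,philpott}, which AC power flow lacks \cite{lesieutre}. Ndrio, Winnicki and Bose \cite{ndrio} showed that AC locational marginal prices (LMPs) nevertheless yield a nonnegative surplus when no lower voltage limit binds. They also observed that this hypothesis is not necessary.

For natural gas, Rudkevich and Zlotnik \cite{rudkevich} established adequacy of steady-state optimal gas flow (OGF) prices, and Gugat, Schultz and Schuster \cite{gugat} studied star-shapedness of the feasible loads. Misra, Vuffray, Zlotnik and Rudkevich \cite{misra} recently unified the gas and power results: the surplus is nonnegative whenever the injections can be scaled toward zero within the feasible set. They verify this property using exact homogeneity of the physical laws.

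That verification is unavailable in three practical settings. Friction factors vary with the flow \cite{colebrook}. Intra-day gas markets \cite{zlotnik} combine linear storage with quadratic friction and minimum pressures. Voltage floors do bind. Related gas results include one for a linearized model that permits zero pressure \cite{dvorkin}, and one stated for a multi-period model without compressors or switched valves, which is solved through conic approximations \cite{zheng}.

This study determines when a guarantee holds on all topologies, and how large the deficit can be otherwise. We give a necessary and sufficient condition that is checked one component at a time. The main device is to move each nodal potential toward a target that depends on the nodal \emph{price}. This produces a positive quadratic term that absorbs the failure of homogeneity. The deficit caused by steady-state friction then turns out to be of second order in the variation of the exponent. As in \cite{misra}, the object of study is the net revenue itself, and we make no claim about funding portfolios of transmission rights.

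Summing component inequalities is a standard idea in dissipativity theory \cite{willems}. Topology-independent worst cases, and their analysis by linear programming duality, are familiar from the price of anarchy \cite{roughgarden,nadav}. Power laws play a similar distinguished role in work of Calvert and Keady on Braess's paradox \cite{calvert}.

Section~\ref{sec:model} gives the model and the general criterion. Section~\ref{sec:gas} proves the steady-state and transient gas bounds and constructs extremal networks. Section~\ref{sec:ac} treats AC power flow, and Section~\ref{sec:conc} discusses the consequences for market design.

\section{General Model and Revenue Adequacy Criterion}\label{sec:model}

\subsection{Component-Based Market Model}

A network consists of finitely many nodes and components. Node $i$ has a vector of potentials $u_i$ in a closed, possibly unbounded box $\mathcal B_i$. It also has vectors of traded supply $q_i$ and fixed demand $d_i$. Each terminal $k$ of a component $e$ is attached to a node, from which it draws the quantity $x_{ek}(u_e,y_e)$. Here $u_e$ lists the terminal potentials and $y_e$ the internal variables. Let $\partial i$ be the set of terminals at node $i$, so that the net injection is $x_i=\sum_{(e,k)\in\partial i}x_{ek}$. The market is cleared by the problem
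\begin{subequations}\label{eq:market}
\begin{align}
\min\ \ & c(q)+\textstyle\sum_e c_e(y_e)\\
\text{s.t.}\ \ & \underline q\le q\le\overline q,\quad u_i\in\mathcal B_i,\\
& x_i=q_i-d_i, &&\lambda_i\\
& h_e(u_e,y_e)=0, &&\eta_e\\
& g_e(u_e,y_e)\le0, &&\gamma_e
\end{align}
\end{subequations}
with multipliers listed on the right. All component functions are $C^1$. Writing $\lambda_{ek}$ and $u_{ek}$ for the price and potential at terminal $k$, define
\begin{align*}
\ell_e&=c_e+\textstyle\sum_k\lambda_{ek}^Tx_{ek}+\eta_e^Th_e+\gamma_e^Tg_e,\\
\nu_{ek}&=\nabla_{u_{ek}}\ell_e,\qquad \nu_i=\textstyle\sum_{(e,k)\in\partial i}\nu_{ek}.
\end{align*}
The \emph{state} of a node is $\sigma=(\mathcal B,u,\lambda)$, and $\mathcal T(\sigma)$ is the cone generated by $\mathcal B-u$. The Karush--Kuhn--Tucker (KKT) conditions on the network variables split into two groups.

\begin{condition}\label{con:comp}
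Each component satisfies $h_e=0$, $g_e\le0$, $\gamma_e\ge0$, $\gamma_e^Tg_e=0$ and $\nabla_{y_e}\ell_e=0$.
\end{condition}

\begin{condition}\label{con:node}
Each node satisfies $u_i\in\mathcal B_i$ and $\nu_i^TX\ge0$ for all $X\in\mathcal T(\sigma_i)$.
\end{condition}

For a scalar potential with distinct limits, Condition~\ref{con:node} says that $\nu_i\le0$ at the upper limit, $\nu_i\ge0$ at the lower limit, and $\nu_i=0$ in between.

A point satisfying both conditions is an \emph{outcome}. Every KKT point of \eqref{eq:market} is an outcome, and hence so is every local optimum at which a constraint qualification holds. Conversely, every outcome is a KKT point for $c(q)=\lambda^Tq$ with wide nomination limits. Its revenue and throughput are
\begin{equation}
\rev=-\sum_i\lambda_i^Tx_i,\qquad Q=\sum_i\|x_i^+\|_1+\sum_e v_e,
\end{equation}
where $v_e\ge0$ is a volume metered inside component $e$. In our applications $v_e=0$ except at compressors.

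\subsection{Revenue Adequacy}

A \emph{mode} is a single component together with terminal states, internal variables and multipliers that satisfy Condition~\ref{con:comp}. Resizing a component by $w>0$ multiplies its draws, cost and metered volume by $w$, as for $w$ parallel copies. This multiplies $(x_{ek},\nu_{ek},v_e)$ by $w$ and preserves the terminal states. A \emph{catalogue} $\mathcal K$ is any set of modes that is closed under resizing. It can encode price caps and operating ranges as well as physical laws. A $\mathcal K$-outcome is an outcome, on any network, all of whose modes lie in $\mathcal K$.

Fix $\tau\ge0$. Assign to each state $\sigma$ a direction $X(\sigma)\in\mathcal T(\sigma)$ and a vector $Z(\sigma)$ with entries in $[0,\tau]$. For a mode $e$, put
\begin{align}\label{eq:psi}
\Psi_e={}&\sum_k\big(Z(\sigma_{ek})-\lambda_{ek}\big)^Tx_{ek}\nonumber\\
&-\sum_kX(\sigma_{ek})^T\nu_{ek}+\tau v_e .
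\end{align}
The pair $(X,Z)$ is a \emph{$\tau$-certificate} for a set of modes if $\Psi_e\ge0$ for each of them.

\begin{theorem}[Adequacy on Every Topology]\label{thm:general}
The inequality $\rev+\tau Q\ge0$ holds for every $\mathcal K$-outcome if and only if every finite subset of $\mathcal K$ has a $\tau$-certificate.
\end{theorem}

\begin{proof}
On any network, grouping terminals by node gives
\begin{equation}\label{eq:sum}
\sum_e\Psi_e=\rev+\sum_i\big(Z_i^Tx_i-X_i^T\nu_i\big)+\tau\sum_ev_e .
\end{equation}
At an outcome, $X_i^T\nu_i\ge0$ and $Z_i^Tx_i\le\tau\|x_i^+\|_1$. Therefore
\begin{equation}\label{eq:weak}
\rev+\tau Q\ge\textstyle\sum_e\Psi_e,
\end{equation}
which proves sufficiency.

Suppose that a finite set $F\subset\mathcal K$ has no certificate. Only finitely many states occur in $F$, so the admissible pairs $(X,Z)$ form a nonempty polyhedron. Its image under the affine map $(\Psi_e)_{e\in F}$ is a polyhedron disjoint from $\R^F_+$. Disjoint polyhedra can be strongly separated, so there is $w\ge0$ with
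\begin{equation}\label{eq:sep}
\sup_{X,Z}\ \textstyle\sum_{e\in F}w_e\Psi_e<0 .
\end{equation}
Build a network with one node for each state. Install each mode with $w_e>0$ at size $w_e$, attaching its terminals to the nodes with the matching states. Condition~\ref{con:comp} holds by construction. By \eqref{eq:sum}, finiteness of the supremum over the cones $\mathcal T(\sigma)$ is exactly Condition~\ref{con:node}. The supremum then equals $\rev+\tau Q$, which is negative by \eqref{eq:sep}.

Two terminals of one component may share a node in this construction. To avoid this, take $n$ copies of everything, where $n$ is the largest number of terminals, and attach terminal $k$ of copy $j$ to copy $j+k \pmod n$ of its node.
\end{proof}

The gas and AC arguments of \cite{misra} correspond to $\tau=0$ and directions $X$ that ignore prices. Theorem~\ref{thm:general} shows that once $X$ may depend on prices, every valid guarantee of this form has a local proof.

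The next lemma will show that our extremal gas examples are true local optima with unambiguous prices.

\begin{lemma}\label{lem:local}
Consider an outcome with $c_e\equiv0$ near which all component functions are $C^2$. Suppose that zero is the only first-order variation $(\dot u,\dot y)$ with $\dot u_i\in\mathcal T(\sigma_i)$, $\dot h_e=0$ and $\dot x_i=0$ for all $i,e$. Then the outcome is a strict local optimum of \eqref{eq:market}, with unique prices, for a strictly convex quadratic cost and inactive nomination limits.
\end{lemma}

\begin{proof}
Mark the outcome by $^\circ$. By compactness of the unit sphere, the hypothesis gives $\|(u,y)-(u^\circ,y^\circ)\|=O(\|x-x^\circ\|)$ at nearby feasible points. Taylor expansion of $\sum_e\ell_e$ and Conditions~\ref{con:comp} and \ref{con:node} then give $\lambda^T(x-x^\circ)\ge-K\|x-x^\circ\|^2$ for some $K\ge0$. Take $c(q)=\lambda^Tq+(K+1)\|q-q^\circ\|^2$. Stationarity in $q$ forces the price to be $\lambda$.
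\end{proof}

\section{Sharp Bounds for Steady-State and Transient OGF}\label{sec:gas}

In this section $\underline\lambda$ is the lowest price of an outcome and $\Lambda$ is the difference between its highest and lowest prices. Conservation of mass gives the trivial bound $|\rev|\le\Lambda Q$, so we may assume $\Lambda>0$.

\begin{assumption}\label{as:band}
All nodes have the same pressure limits, which are positive and distinct.
\end{assumption}

A two-terminal gas component carrying flow $\phi$ has $x_1=\phi$ and $x_2=-\phi$. As in \cite{misra}, a compressor has unrestricted flow and imposes $u_2=\alpha u_1$ with $1\le\alpha\le\overline\alpha$. We take its cost $c_e(\alpha)$ to be nondecreasing and set $v_e=\phi^+$. Thus $Q$ is the gas injected plus the gas passed forward through compressors. An open valve imposes $u_1=u_2$, and a closed valve imposes $\phi=0$.

\begin{lemma}\label{lem:comp}
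Let $X=s(T(\lambda)-u)$ with $s>0$ and $T\ge0$, and let $Z$ be a nondecreasing function of $u$ with values in $[0,\tau]$. Then $\Psi_e\ge0$ for every compressor and valve.
\end{lemma}

\begin{proof}
Let $\eta$ be the multiplier of $u_2-\alpha u_1=0$, so that $\nu_1=-\alpha\eta$ and $\nu_2=\eta$. Stationarity in $\phi$ gives $\lambda_1=\lambda_2$. If $\alpha>1$, stationarity in $\alpha$ gives $\eta u_1\ge c_e'(\alpha)\ge0$. Since $0\le Z_2-Z_1\le\tau$,
\[
\Psi_e=s\eta(\alpha-1)T(\lambda_1)+\tau\phi^+-\phi(Z_2-Z_1)\ge0 .
\]
For an open valve the two terminal contributions cancel, and for a closed valve both vanish.
\end{proof}

\subsection{Steady-State Flow with General Friction}

The potential is the squared pressure $\pi\in[\underline\pi,\overline\pi]$, and we write $\Delta=\overline\pi-\underline\pi$. A pipe imposes $f(\phi)-\pi_1+\pi_2=0$. Its \emph{law} $f$ is an odd, increasing, $C^1$ bijection of $\R$, which may differ between pipes. Its modes satisfy
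\begin{equation}\label{eq:pipe}
\lambda_2-\lambda_1=\eta f'(\phi),\qquad \nu_1=-\eta,\qquad\nu_2=\eta .
\end{equation}
The \emph{exponent} of the pipe at a flow $\phi\ne0$ is $r=\phi f'(\phi)/f(\phi)$. For $0<r_1\le r_2$, let
\begin{equation}
\kappa=\frac{(\sqrt{r_2}-\sqrt{r_1})^2}{4\sqrt{r_1r_2}} .
\end{equation}

\begin{theorem}\label{thm:steady}
Under Assumption~\ref{as:band}, consider any steady-state outcome in which every pipe with nonzero flow has exponent in $[r_1,r_2]$. Then
\begin{equation}\label{eq:steady}
\rev\ge-\kappa\Lambda Q .
\end{equation}
If $r_1<r_2$, some line of power-law pipes with exponents $r_1$ and $r_2$ has, for suitable convex bids, a strict local optimum with
\begin{equation}\label{eq:steadylow}
-\rev\ge\Big(1-\frac{(r_2-r_1)^2}{4r_1r_2}\Big)\kappa\Lambda Q,\qquad \Lambda Q>0 .
\end{equation}
It attains equality in \eqref{eq:steady} whenever $\sqrt{r_2/r_1}=1+1/n$ for an integer $n\ge1$.
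\end{theorem}

\begin{proof}
Put $s=\sqrt{r_1r_2}$ and $\tau=\kappa\Lambda$, and choose
\begin{gather*}
T(\lambda)=\overline\pi-\Delta(\lambda-\underline\lambda)/\Lambda,\\
X=s\big(T(\lambda)-\pi\big),\qquad Z=\tau(\pi-\underline\pi)/\Delta .
\end{gather*}
The target $T$ lies in the band, so $X$ is admissible. Lemma~\ref{lem:comp} covers compressors and valves. For a pipe, \eqref{eq:pipe} gives
\[
\Psi_e=\frac{\tau}{\Delta}\phi f+(\phi f'-sf)\eta+\frac{s\Delta}{\Lambda}f'\eta^2 .
\]
This is nonnegative if $\phi=0$. Otherwise it equals $f/\phi>0$ times
\[
\frac{\kappa\Lambda}{\Delta}\phi^2+(r-s)\phi\eta+\frac{rs\Delta}{\Lambda}\eta^2 .
\]
This quadratic form is nonnegative when $(r-s)^2/(4rs)\le\kappa$. The left side is convex in $r$ and equals $\kappa$ at $r_1$ and $r_2$. Theorem~\ref{thm:general} now gives \eqref{eq:steady}.

For sharpness, write $a=\sqrt{r_1}$ and $b=\sqrt{r_2}$. Take nodes $0,\dots,2n+1$, with even nodes at $\overline\pi$ and odd nodes at $\underline\pi$. Send flow $a$ from $2j$ to $2j+1$ through a pipe of exponent $r_1$, with $\eta=1/\Delta$. Send flow $b$ from $2j+2$ to $2j+1$ through a pipe of exponent $r_2$, with $\eta=-1/\Delta$. Each resistance is chosen to make the drop equal to $\Delta$.

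Then $\nu_0<0<\nu_{2n+1}$ and all other $\nu_i$ vanish, so this is an outcome. By \eqref{eq:pipe}, the price rises along the line in alternating steps $a$ and $b$. With $L=(n+1)a+nb$, we obtain $\Lambda=Q=L$ and
\[
-\rev=nb^2-(n+1)a^2=(b-a)L-ab .
\]
Consequently
\[
\frac{-\rev}{\Lambda Q}=\kappa\Big[1-\Big(1-\frac{L_0}{L}\Big)^2\Big],\qquad L_0=\frac{2ab}{b-a}.
\]
We have $L=L_0$ exactly when $n=a/(b-a)$. In general, $n=\lceil a/(b-a)\rceil$ gives $0\le1-L_0/L\le(a+b)/L_0$, which yields \eqref{eq:steadylow}.

On a line, $\dot x=0$ forces $\dot\phi=0$, so $\dot\pi$ is constant. Both pressure limits are active, so $\dot\pi=0$, and Lemma~\ref{lem:local} applies.
\end{proof}

As an illustration, consider the Colebrook law \cite{colebrook} with Darcy factor $f_D$ and Reynolds number $N_R$. With $z=N_R\sqrt{f_D}$, the drop is proportional to $z^2$ and $N_R=-2z\log_{10}(k+2.51/z)$, where $k\ge0$ describes the roughness. Differentiation gives
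\[
1\le 2/r\le1+(2/\ln10)\sqrt{f_D}.
\]
If all flowing pipes obey this law with $f_D\le0.04$, then $r\in[1.7,2]$ and $\kappa<0.0017$.

The next result shows that the homogeneity used in \cite{misra} is necessary for exact adequacy.

\begin{theorem}\label{thm:rigid}
Fix the band in Assumption~\ref{as:band} and a nonempty family $\mathcal F$ of laws. Then $\rev\ge0$ for every outcome on every network of pipes with laws in $\mathcal F$ if and only if there is one exponent $r>0$ such that each $f\in\mathcal F$ has the form $\beta_f\operatorname{sgn}(\phi)|\phi|^r$ wherever $|f|\le\Delta$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:steady} with $r_1=r_2$. For necessity, let $G_f(a)=\phi f'(\phi)$, where $f(\phi)=a$. This function is odd and continuous. Take any sequence $\pi_0=\overline\pi,\pi_1,\dots,\pi_n=\underline\pi$ in the band and any laws $f_j\in\mathcal F$. Setting $\eta=1$ on each pipe $(j-1,j)$ and defining prices by \eqref{eq:pipe} gives an outcome on a line, with
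\[
\rev=\textstyle\sum_jG_{f_j}(\pi_{j-1}-\pi_j).
\]
A closed sequence starting at $\overline\pi$ can be inserted any number of times, in either direction. Adequacy therefore forces its contribution to vanish. Closed sequences of two steps show that $G_f=G$ is independent of $f$ on $[0,\Delta]$. Those of three steps give $G(a+b)=G(a)+G(b)$ for $a,b\ge0$ with $a+b\le\Delta$. By continuity $G(a)=ra$, and integrating $\phi f'=rf$ proves the claim.
\end{proof}

\subsection{Transient Flow}

Intra-day markets are modeled by the friction-dominated equations for an ideal gas over a periodic horizon \cite{zlotnik}. We use their implicit Euler discretization with storage lumped at the nodes. Time steps $t$ are taken modulo $M$, and flows are masses per step. The potential of a node is its pressure trajectory $p\in[\underline p,\overline p]^M$, and $\Lambda$ is the price spread over all nodes and steps.

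A storage element, which represents linepack or a vessel, has one terminal and a capacity $C>0$. Its modes satisfy
\begin{equation}\label{eq:store}
x_t=C(p_t-p_{t-1}),\qquad \nu_t=C(\lambda_t-\lambda_{t+1}).
\end{equation}
At each step, a pipe segment imposes $\beta\phi|\phi|-p_1^2+p_2^2=0$ with $\beta>0$, so that
\begin{equation}\label{eq:tpipe}
\lambda_2-\lambda_1=2\beta|\phi|\eta,\quad \nu_1=-2p_1\eta,\quad\nu_2=2p_2\eta .
\end{equation}
Compressors act at each step as above, with costs summed over the steps. Valves may open and close on any fixed schedule.

\begin{theorem}\label{thm:transient}
Under Assumption~\ref{as:band}, every outcome of the transient model satisfies
\begin{equation}\label{eq:eighth}
\rev\ge-\tfrac18\Lambda Q ,
\end{equation}
whatever the network, band, mesh and valve schedule. No smaller constant is valid for this whole class, even at strict local optima with convex bids and without compressors.
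\end{theorem}

\begin{proof}
\emph{The bound.} Let $\epsilon=(1/\underline p-1/\overline p)/\Lambda$, and at each step choose
\begin{gather*}
1/T(\lambda)=1/\overline p+\epsilon(\lambda-\underline\lambda),\\
X=T(\lambda)-p,\qquad Z(p)=(1/\underline p-1/p)/(8\epsilon).
\end{gather*}
Then $T\in[\underline p,\overline p]$ and $Z\in[0,\Lambda/8]$. Lemma~\ref{lem:comp} covers compressors and valves with $\tau=\Lambda/8$.

For storage, periodicity gives $\sum_t\lambda_tx_t=\sum_tp_t\nu_t$, so
\[
\frac{\Psi_e}{C}=\sum_tZ(p_t)(p_t-p_{t-1})+\sum_tT(\lambda_t)(\lambda_{t+1}-\lambda_t).
\]
Since $Z$ increases and $T$ decreases, the summands are at least $\int_{p_{t-1}}^{p_t}Z$ and $\int_{\lambda_t}^{\lambda_{t+1}}T$, respectively. These integrals sum to zero over a period.

For a pipe at one step, \eqref{eq:tpipe} gives $\phi(\lambda_2-\lambda_1)=2\eta(p_1^2-p_2^2)$. Its contribution to $\Psi_e$ is therefore
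\[
\phi(Z_1-Z_2)+2\eta(p_1T_1-p_2T_2).
\]
If $\phi=0$, the two pressures and the two prices agree, and this vanishes. Otherwise orient the pipe so that $\phi>0$. Then
\begin{align*}
2\eta(p_1T_1-p_2T_2)
&=\frac{\phi\big(p_1\frac{T_1}{T_2}+p_2\frac{T_2}{T_1}-p_1-p_2\big)}{\epsilon(p_1^2-p_2^2)}\\
&\stackrel{(a)}{\ge}-\frac{\phi(p_1-p_2)}{\epsilon(\sqrt{p_1}+\sqrt{p_2})^2(p_1+p_2)}\\
&\stackrel{(b)}{\ge}-\frac{\phi(p_1-p_2)}{8\epsilon p_1p_2}=-\phi(Z_1-Z_2).
\end{align*}
Here $(a)$ uses $p_1T_1/T_2+p_2T_2/T_1\ge2\sqrt{p_1p_2}$, and $(b)$ applies the arithmetic-geometric mean inequality to each factor of the denominator. Theorem~\ref{thm:general} gives \eqref{eq:eighth}.

\emph{A pressure lock.} For sharpness, we build a subnetwork that acts in the limit like a pipe of exponent $1/2$. Fix an integer $m\ge1$, put $N=m^2$, and take a band of width $B=N+m+1$. There are header nodes $S$ at pressure $\overline p$ and $D$ at pressure $\underline p$. For $1\le k\le N$ there are also headers $a_k$ and $b_k$, with
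\[
p(a_k)=\overline p-k,\qquad p(b_k)=\overline p-m-k .
\]
Header pressures and prices will be constant in time, so by \eqref{eq:store} any linepack at the headers contributes nothing. A pipe of resistance $\beta_k=p(a_k)^2-p(b_k)^2$ carries unit flow from $a_k$ to $b_k$.

Let $M=2N+2$, and install $M$ vessels with $C=1$. Valves connect each vessel to one header per step, in the cyclic order
\[
S,\ a_1,\dots,a_N,\ D,\ b_N,\dots,b_1 .
\]
The vessels have distinct phases, so each header always meets exactly one. A vessel releases one unit at each $a_k$ and absorbs one at each $b_k$, which balances the pipe flows. Thus the lock draws $m+1$ per step at $S$, delivers it at $D$, and needs no other injections.

Next we define the multipliers. An open valve equates the prices of a vessel and a header, and its free multiplier transfers the vessel's $\nu_t$ to the header. Write $b_0=S$ and $a_{N+1}=D$. Starting from $J_0=1$, define $\eta_k,J_k>0$ successively by
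\[
J_{k-1}=2\eta_k\big(\beta_k+p(b_k)\big),\quad J_k=2\eta_k\big(\beta_k+p(a_k)\big).
\]
Give pipe $k$ the multiplier $-\eta_k$. Set $\lambda(a_1)=\lambda(S)+1$ and
\begin{align}\label{eq:lock}
\lambda(a_{k+1})-\lambda(a_k)&=2p(a_k)\eta_k,\nonumber\\
\lambda(b_k)-\lambda(b_{k-1})&=2p(b_k)\eta_k .
\end{align}
Induction gives $\lambda(a_{k+1})-\lambda(b_k)=J_k$ and $\lambda(a_k)-\lambda(b_k)=2\beta_k\eta_k$, so \eqref{eq:tpipe} holds. By \eqref{eq:store} and \eqref{eq:lock}, $\nu$ vanishes at $a_k$ and $b_k$ for $1\le k\le N$. It equals $-1$ at $S$ and $J_N\ge1$ at $D$. All prices in the lock lie between $\lambda(S)$ and $\lambda(D)$.

Let $\overline p\to\infty$ with $m$ fixed. Then $\beta_k/\overline p\to2m$, $J_k\to1$ and $2p(a_k)\eta_k\to1/(2m+1)$. Hence
\[
\lambda(D)-\lambda(S)\to\rho:=1+\frac{m^2}{2m+1}.
\]

\emph{The extremal network.} Take two locks, with ends $(S,D)$ and $(S',D')$. Add a pipe that carries flow $2m$ from $S'$ to $D$, with multiplier $-1/(2\overline p)$. It adds $1$ to $\nu(S')$ and $-\underline p/\overline p$ to $\nu(D)$, so Condition~\ref{con:node} still holds. Shift the prices of the second lock to satisfy \eqref{eq:tpipe} on this pipe. Then $\lambda(S')-\lambda(D)\to B/m$, and the limits as $\overline p\to\infty$ are
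\begin{gather*}
\rev/M=2(m+1)\rho-2B,\\
Q/M=4m+2,\qquad\Lambda=2\rho+B/m .
\end{gather*}
As $m\to\infty$ these are asymptotic to $-m^2$, $4m$ and $2m$. Thus $-\rev/(\Lambda Q)\to1/8$.

It remains to check the hypothesis of Lemma~\ref{lem:local}. All pipe flows are nonzero, so every flow variation is determined by $\dot p$. The equations $\dot x=0$ then become the balance equations of a Markov chain on header--step pairs, with $\dot p$ as a signed invariant measure. Transitions run both ways along pipes and forward in time through storage, so each lies on a directed cycle. On each connected class, $\dot p$ is therefore a multiple of a positive vector. Each class contains the full route of a vessel, and so meets both pressure limits. Hence $\dot p=0$.
\end{proof}

Both deficit bounds extend to unequal limits. Suppose that every nodal potential interval contains $[a,b]$ and lies in $[a',b']$, where $0<a'\le a<b\le b'$. Build $T$ from the inner interval, and extend $Z$ by the same formula to the outer one, shifted to vanish at $a'$. The proofs then give \eqref{eq:steady} with the extra factor $(b'-a')/(b-a)$, and \eqref{eq:eighth} with the extra factor $(1/a'-1/b')/(1/a-1/b)$.

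\section{Binding Voltage Floors in AC Optimal Power Flow}\label{sec:ac}

A bus has potential $(U,\theta)\in[\underline U,\overline U]\times\R$, voltage $V=\sqrt Ue^{\jj\theta}$, and complex price $\lambda=\lambda^p+\jj\lambda^q$. The value of complex power $x$ is $\re(\lambda^*x)$. On a line, write $[f]=f_1-f_2$ and
\[
V_1V_2^*=a+\jj b,\quad D=|V_1-V_2|^2,\quad\zeta=[U]/2-\jj b .
\]
A line of series admittance $Y$ draws $x_1=Y^*(D/2+\zeta)$ and $x_2=Y^*(D/2-\zeta)$. Its current limit $D\le\overline D$ has multiplier $\gamma$. Up to a constant,
\begin{align}\label{eq:acl}
\ell_e&=|Y|\omega D+\re\big((Y[\lambda])^*\zeta\big),\\
\omega&=\big(\gamma+\tfrac12\re(Y(\lambda_1+\lambda_2))\big)/|Y| .\nonumber
\end{align}
We call $\omega$ the \emph{loss price}. It is the value of the line's complex loss, plus the charge for its current limit, per unit of apparent loss $|Y|D$.

\begin{assumption}\label{as:ac}
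All buses share the band $[\underline U,\overline U]$, with $\underline U>0$ and $\Gamma=\overline U/\underline U>1$. Every line has $|[\theta]|\le\overline\theta$, where $0<\overline\theta<\pi/2$, and $\arg Y$ is within $\chi<\pi/2$ of a reference angle $\varphi$. The only other components are capacitive shunts at buses with $\lambda^q\ge0$.
\end{assumption}

Write $e^{\jj\varphi}\lambda=\lambda'+\jj\lambda''$. Define line weights $S_e=|Y||\zeta|^2/a=|Y|D(1+D/(4a))$, which are the apparent losses to leading order. For a parameter $0<t\le\Gamma-1$, put $k=\overline\theta\cot\overline\theta$ and
\begin{equation}\label{eq:acconst}
\delta=\frac{\Gamma(1+t)-k}{1+k},\qquad
\mu=\frac{\cos^2(\chi/2)-\delta}{1+t^{-1}\sin^2(\chi/2)} .
\end{equation}

\begin{theorem}\label{thm:ac}
Consider an outcome satisfying Assumption~\ref{as:ac}, and suppose that $\Gamma t\le\mu\cos\overline\theta$. Let $\hat\omega>0$ be such that $0\le\omega_e\le\hat\omega$ on every line and $\max\lambda'-\min\lambda'\le\hat\omega$. Then, whichever limits bind,
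\begin{equation}\label{eq:ac}
\rev\ge\frac{\sum_eS_e(\mu^2\omega_e-\delta^2\hat\omega)}{2\Gamma\mu(\mu+\delta)} .
\end{equation}
In particular, $\rev\ge0$ if $\hat\omega\le(\mu/\delta)^2\omega_{\rm av}$, where $\omega_{\rm av}$ is the $S_e$-weighted mean loss price.
\end{theorem}

\begin{proof}
Let $\epsilon=\mu/(2\hat\omega)$ and define
\[
T=\overline U\Big(1+t\,\frac{\max\lambda'-\lambda'}{\hat\omega}\Big),\quad
\psi=\epsilon\lambda''-(1+\delta)\theta .
\]
We apply \eqref{eq:weak} with $\tau=0$ and $X=(T/\Gamma-U,\psi/\Gamma)$, which is admissible because $t\le\Gamma-1$. A shunt of susceptance $b^{sh}\ge0$ has $\Psi_e=\lambda^qb^{sh}T/\Gamma\ge0$. Let a dot denote the derivative in the direction $(T,\psi)$, with multipliers fixed. Since \eqref{eq:acl} is homogeneous of degree one in $U$, a line has
\begin{equation}\label{eq:acpsi}
\Psi_e=\gamma D-\dot\ell_e/\Gamma\ge-\dot\ell_e/\Gamma .
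\end{equation}

Let $U_e$ and $T_e$ be averages over the two ends. We have $a=U_e-D/2$ and $|\zeta|^2=U_eD-D^2/4$. Differentiating gives $a\dot D=2\re(\zeta^*\dot\zeta)-T_eD$, and $T_e\ge U_e$ gives $T_eD\ge|\zeta|^2$. With $\chi_e=\arg Y-\varphi$, it follows that
\begin{align}\label{eq:acmain}
-\dot\ell_e/|Y|&\ge\omega|\zeta|^2/a-\re(G^*\dot\zeta),\\
G&=e^{\jj\chi_e}\big([\lambda']+\jj[\lambda'']\big)+2\omega\zeta/a .\nonumber
\end{align}

Next, $\dot b=nb+a[\psi]$, where $n=(T_1/U_1+T_2/U_2)/2$ lies in $[1,\Gamma(1+t)]$. Hence
\begin{gather*}
-\dot\zeta=a\epsilon\big(\iota[\lambda']+\jj[\lambda'']\big)+\jj\xi b,\\
\iota=\overline Ut/(a\mu),\qquad \xi=n-(1+\delta)[\theta]\cot[\theta],
\end{gather*}
where $0\cot0$ is read as $1$. The definition of $\delta$ gives $|\xi|\le\delta$. The bounds $\underline U\cos\overline\theta\le a\le\overline U$ give $t/\mu\le\iota\le1$.

Put $\Omega=\iota\re G+\jj\im G$, so that $G=\Omega+(1/\iota-1)\re\Omega$. The real quadratic form $\re(\Omega)\re(\Omega^*e^{-\jj\chi_e})$ has least eigenvalue $-\sin^2(\chi_e/2)$. By \eqref{eq:acconst},
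\begin{align*}
\re(\Omega^*e^{-\jj\chi_e}G)&\ge\Big(\cos\chi-\big(\tfrac{\mu}{t}-1\big)\sin^2\tfrac\chi2\Big)|\Omega|^2\\
&=(\mu+\delta)|\Omega|^2 .
\end{align*}
Substituting for $[\lambda']+\jj[\lambda'']$ from the definition of $G$ gives
\begin{align*}
-\re(G^*\dot\zeta)&=\epsilon\re\big(\Omega^*e^{-\jj\chi_e}(aG-2\omega\zeta)\big)+\xi b\im\Omega\\
&\ge a\epsilon(\mu+\delta)|\Omega|^2-(2\epsilon\omega+\delta)|\Omega||\zeta|\\
&\ge-\frac{(2\epsilon\omega+\delta)^2|\zeta|^2}{4a\epsilon(\mu+\delta)} .
\end{align*}
Let $z=\omega/\hat\omega$, so that $2\epsilon\omega=\mu z$ and $z^2\le z$. Then \eqref{eq:acmain} yields
\[
-\dot\ell_e\ge S_e\hat\omega\Big(z-\frac{(\mu z+\delta)^2}{2\mu(\mu+\delta)}\Big)\ge S_e\hat\omega\,\frac{\mu^2z-\delta^2}{2\mu(\mu+\delta)} .
\]
Summing \eqref{eq:acpsi} over the lines proves \eqref{eq:ac}.
\end{proof}

For voltage magnitudes in $[0.95,1.05]$ and $\overline\theta=15^\circ$, the threshold takes the following values, rounded down. The last column covers every mixture of resistive and inductive lines.
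\[
\begin{array}{c|cccc}
\chi&0^\circ&10^\circ&20^\circ&45^\circ\\\hline
t&10^{-4}&0.04&0.08&0.15\\
(\mu/\delta)^2&50&22&11&2.2
\end{array}
\]
For $\chi=0$, $\overline\theta=\Gamma-1$ and $t=(\Gamma-1)^2$, the threshold is asymptotic to $4/(\Gamma-1)^2$ as $\Gamma\to1$. This order cannot be improved.

\begin{theorem}\label{thm:aclow}
For all $\Gamma>1$ close enough to $1$, a ring of four lines with equal impedance has an outcome with positive real and reactive prices and $\rev<0$. This outcome satisfies the hypotheses of Theorem~\ref{thm:ac} with $\chi=0$, $\overline\theta=\Gamma-1$ and $\hat\omega/\omega_{\rm av}=O((\Gamma-1)^{-2})$.
\end{theorem}

\begin{proof}
Take $Y=-\jj$ and $\varphi=-\pi/2$, so that $\lambda'=\lambda^q$ and $\lambda''=-\lambda^p$. Let $\underline U=1$, $\overline U=(1+\varepsilon)^2$ and $\vartheta=\varepsilon^2/64$. Put buses $1,4$ at $\underline U$ and buses $2,3$ at $\overline U$. Give lines $12,23,34,41$ the angle differences
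\[
-\varepsilon/2,\quad\vartheta,\quad-\varepsilon/2,\quad\varepsilon-\vartheta .
\]
Set $\lambda'\equiv1$. Line $23$ is at its current limit with $\gamma=\hat\omega-1$, and the other lines have $\omega=1$. For a constant $F$, prescribe $[\lambda'']=2\omega\tan[\theta]-F/a$ on each line. Differentiating $\ell_e=\omega D-b[\lambda'']$ at a first terminal gives
\[
\partial_{\theta_1}\ell_e=F,\qquad
\partial_{U_1}\ell_e=\omega\Big(1-\frac{U_2}{a}\Big)+\frac{F\tan[\theta]}{2U_1}.
\]
At a second terminal the angle derivative is $-F$, and the voltage derivative has $U_1$ and $U_2$ exchanged. Thus the angle part of Condition~\ref{con:node} holds, and the voltage parts satisfy $\nu_1=\nu_4$ and $\nu_2=\nu_3$.

Impose $\nu_2/\varepsilon=0$ and $\sum_e[\lambda'']=0$. These equations are linear in $F$ and $\hat\omega\vartheta$. As $\varepsilon\to0$ they tend to the nonsingular system $1-F/4=0$, $2\hat\omega\vartheta=4F$. Hence they have a solution with $F\to4$ and $\hat\omega\vartheta\to8$. The revenue is
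\begin{align*}
\rev&=\textstyle\sum_e\big(2\omega b\tan[\theta]-D-F\tan[\theta]\big)\\
&=\tfrac{13}{4}\varepsilon^2-\tfrac72\varepsilon^2+o(\varepsilon^2)<0 .
\end{align*}
Homogeneity in $U$ also gives $\rev=\gamma D_{23}-2\nu_1$. Thus $\nu_1=\nu_4>0$, as required at the voltage floor. Finally, $\hat\omega\sim512/\varepsilon^2$ and $\omega_{\rm av}\ge1$, and adding a constant to $\lambda^p$ makes all real prices positive.
\end{proof}

\section{Conclusions}\label{sec:conc}

Revenue adequacy on all topologies is equivalent to a family of linear inequalities on individual components. A market rule can therefore be certified for a class of equipment, and the certificate survives changes in the network.

For gas networks with a common pressure band, the results size the reserve that an operator needs. It is at most $\kappa\Lambda Q$ in steady state and $\Lambda Q/8$ in the periodic transient model. If there are no compressors and prices are confined to a known interval, the reserve can be raised by a fee on injections announced in advance, because such a fee changes only the bids. For AC networks satisfying the hypotheses of Theorem~\ref{thm:ac}, a binding voltage floor can cause a deficit only when prices are more dispersed than the stated threshold.

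Two constants remain undetermined. The extremal transient networks use scheduled valves and narrow pressure bands, so a constant below $1/8$ may hold without valves. The AC threshold is shown to be optimal only in order, and only for equal impedance angles.

\end{document}
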